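# Blocking optimal structures with nearly uniform weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a graph with $m$ edges, edge costs $c$ and positive edge weights $w$, we look for a lightest edge set that meets every minimum cost union of $k$ edge-disjoint spanning trees. Bérczi, Bernáth, Király and Pap solved this problem for uniform $w$. They left general weights open, even for $k=2$ and $c\equiv0$.

We show that the complexity is governed by $\kappa=k(\rho-1)$, where $\rho$ is the ratio of the largest weight to the smallest. The problem can be solved in time $m^{O(1+\kappa)}$. It is NP-complete for every fixed $k\ge2$, and also for every fixed rational $\rho>1$ when $k$ is part of the input. Under the Exponential Time Hypothesis (ETH), a set of pairs $(k,\rho)$ with $k\ge 2$ gives a polynomial-time solvable problem exactly when $\kappa$ is bounded on it.

Ignoring the weights gives a $\rho$-approximation. Under ETH, this factor is best possible for every fixed rational $\rho>1$ when $k$ is part of the input. The same holds for blocking all $k$-arborescences or all $k$-braids, but these problems remain NP-complete even when $\kappa\le1$.

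**Keywords:** minimum weight transversal, $k$-spanning tree, $k$-arborescence, $k$-braid, cogirth

## 1 Introduction

A **transversal** of a family of sets is a set that meets each of its members. In a **weighted blocking problem**, the family consists of the cheapest feasible solutions of an optimization problem with costs $c$. The task is to find a transversal that is lightest with respect to a second function $w$.

We consider three kinds of feasible solutions. A **$k$-spanning tree** is a union of $k$ edge-disjoint spanning trees. An **$s$-rooted $k$-arborescence** is a union of $k$ arc-disjoint spanning arborescences with root $s$. A **$k$-braid** is a union of $k$ edge-disjoint $s$–$t$ paths in a graph or digraph.

Bérczi, Bernáth, Király and Pap [1] gave polynomial algorithms for blocking optimal $k$-spanning trees and $k$-braids when $w$ is uniform. For general $w$, they proved NP-completeness for $k$-braids and $k$-arborescences, and asked what happens for $k$-spanning trees. We answer this question and determine how far from uniform the weights may be before the problem becomes hard.

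### 1.1 Related work

The $k$-spanning trees of a graph are the bases of a matroid, so blocking all of them means finding a lightest cocircuit. For unit weights this takes polynomial time, even in hypergraphs [12]. Theorem 7 of [1] allows arbitrary costs, still with unit weights.

The closest recent work is that of Cong, Xu and Zhao [6]. They find a lightest cocircuit of an $m$-element matroid in time $m^{2\gamma+O(1)}$, where $\gamma$ is the ratio of cogirth to strength. For $k$-spanning trees with unit weights they prove $\gamma\le2k$. Weights in $[1,\rho]$ increase $\gamma$ by a factor of at most $\rho$, so their results give time $m^{4k\rho+O(1)}$ for $c\equiv0$. This bound is polynomial only for bounded $k$. Our algorithm also lists flats through small spanning sets, but its exponent depends on $k(\rho-1)$ in place of $k\rho$.

The same authors show that $\gamma$ is unbounded for $k=2$ with general weights [6], and that finding a minimum cocircuit of the plane rigidity matroid is NP-hard [7]. Their constructions use sparse auxiliary subgraphs, and our rails in Section 2.2 play a similar role.

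Our reductions encode a clique as a set of edges with few end-vertices. This idea comes from the NP-completeness proof for the girth of transversal matroids [14]. Reductions from densest subgraph problems are known for rank reduction [10], $k$-route cuts [5, 8] and flow interdiction [4]. We adapt this approach to weights of a prescribed ratio.

### 1.2 Our results

We keep the numbering of the problems in [1]. In each of them the input contains a positive integer $k$, costs $c\ge0$ and weights $w$.

**Problem 1.** *In a graph, find a lightest transversal of the minimum cost $k$-spanning trees.*

**Problem 2.** *In a digraph with a node $s$, find a lightest transversal of the minimum cost $s$-rooted $k$-arborescences.*

**Problem 3.** *In a graph with nodes $s,t$, find a lightest transversal of the minimum cost $k$-braids.*

**Problem 4.** *In a digraph with nodes $s,t$, find a lightest transversal of the minimum cost $k$-braids.*

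Edges of weight zero either form a transversal or can be deleted without changing the optimum. We therefore scale the weights so that the smallest is $1$, denote the largest by $\rho$, and put
$$\kappa=k(\rho-1).$$

Our main result is that Problem 1 can be solved in time $m^{O(1+\kappa)}$ for arbitrary costs (Theorem 8), and that under ETH bounded $\kappa$ is necessary for polynomial time when $k\ge2$ (Corollary 15). The case $\kappa=0$ is Theorem 7 of [1]. Under ETH, the exponent cannot be lowered to $o(\kappa)$ in general. For a fixed $k$, our lower bound on the exponent is only of order $\sqrt\kappa$ (Theorem 14).

Table 1 compares the four problems. Its upper right entry answers the question of [1].

| | $\kappa\le1$ | Weights in $\{1,\rho\}$, fixed rational $\rho>1$ | Fixed $k\ge2$ |
|---|---|---|---|
| $k$-spanning trees | **P** (Theorem 8) | **NPC** (Theorem 13) | **NPC** (Theorem 13) |
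| $k$-arborescences | **NPC** (Theorem 20) | **NPC** (Theorem 19) | **P** [2] |
| $k$-braids, directed or undirected | **NPC** (Theorem 20) | **NPC** (Theorem 19) | **P** [1] |

*Table 1: Complexity for $c\equiv0$. In the first two columns $k$ is part of the input. The upper left entry holds for all $c$.*

In the middle column, the best polynomial-time approximation factor under ETH is exactly $\rho$ (Theorems 17 and 19). In the upper right entry, ETH rules out every constant factor (Theorem 17).

### 1.3 Notation

Graphs may have parallel edges, and all input numbers are rational. The input graph $G=(V,E)$ has $n$ nodes and $m\ge2$ edges, and $\tau$ denotes the minimum weight of a transversal. Running times omit a fixed polynomial in the encoding length of the numbers.

For $Z\subseteq V$, let $\delta(Z)$ be the set of edges with exactly one end in $Z$, and let $d(Z)=|\delta(Z)|$. In a digraph, $d^{in}(Z)$ is the number of arcs entering $Z$. For a partition $\mathcal P$ of $V$, let $\delta(\mathcal P)$ be the set of edges joining different classes, and put
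$$g(\mathcal P)=|\delta(\mathcal P)|-k(|\mathcal P|-1).$$
A partition is **non-trivial** if it has at least two classes.

ETH states that, for some $\epsilon>0$, 3-SAT with $h$ variables cannot be solved in time $O(2^{\epsilon h})$. Standard results on matroids and connectivity can be found in [15].

## 2 Blocking optimal $k$-spanning trees

We use Tutte's tree packing theorem, applied to $G-H$.

**Theorem 5** (Tutte [16]). *A set $H\subseteq E$ meets every $k$-spanning tree if and only if $|H\cap\delta(\mathcal P)|\ge g(\mathcal P)+1$ for some non-trivial partition $\mathcal P$.*

### 2.1 Nearly uniform weights

The algorithm needs two more known results. The second follows from Lemma 8 of [1] by repeated use of Claim 10 of that paper.

**Theorem 6** (Karger and Stein [11]; Vazirani and Yannakakis [17]). *Let $G$ have edge-connectivity $\lambda\geq1$, and let $j$ be a positive integer. There are $n^{O(j)}$ node sets $Z$ with $d(Z)\le j\lambda$, and they can be listed deterministically in time $n^{O(j)}m^{O(1)}$.*

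**Lemma 7** ([1]). *If $G$ has a $k$-spanning tree, then one of the following can be found in polynomial time:*

1. *an edge that belongs to every minimum cost $k$-spanning tree;*
2. *minors $G_1,\dots,G_h$ of $G$ with disjoint edge sets, such that the minimum cost $k$-spanning trees of $G$ are exactly the unions of one $k$-spanning tree from each $G_i$.*

**Theorem 8.** *Problem 1 can be solved deterministically in time $m^{3\kappa+O(\rho)}$, and hence in time $m^{O(1+\kappa)}$.*

*Proof.* The second bound follows from the first because $\rho\le1+\kappa$. We may assume that $G$ has a $k$-spanning tree, since otherwise the empty set is optimal.

In the first case of Lemma 7 we have $\tau\le\rho$, so an optimal transversal has at most $\rho$ edges. We test each set of this size by computing a cheapest $k$-spanning tree that avoids it. In the second case, a set is a transversal exactly when it meets all $k$-spanning trees of some $G_i$. It therefore suffices to treat $c\equiv0$.

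Let $M^*$ be the dual of the matroid whose bases are the $k$-spanning trees. The transversals are exactly the dependent sets of $M^*$. The rank function $r$ of $M^*$ can be evaluated in polynomial time by the matroid union algorithm. By Theorem 5, any $g(\mathcal P)+1$ edges of $\delta(\mathcal P)$ are dependent, so
$$r(\delta(\mathcal P))\le g(\mathcal P)\tag{1}$$
for every non-trivial partition $\mathcal P$.

Suppose that the span of a set $S\subseteq E$ in $M^*$ has more than $r(S)$ elements. Then we define $C(S)$ as the set of the $r(S)+1$ lightest elements of this span. It is dependent, and hence a transversal. The algorithm computes $C(S)$, where defined, for a list of sets $S$ and returns the lightest result.

Let $\lambda\ge k$ be the edge-connectivity of $G$, and let $\ell$ be the minimum cardinality of a transversal. Deleting all but $k-1$ edges of a minimum cut shows that
$$\ell\le\lambda-k+1\le\lambda.$$
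Fix a lightest transversal $H$ and a partition $\mathcal P$ for it as in Theorem 5. Since $|H|\le w(H)\le\rho\ell$, we have
$$g(\mathcal P)\le\rho\ell-1.\tag{2}$$

**Claim 9.** *If $S\subseteq\delta(\mathcal P)$ and $r(S)=r(\delta(\mathcal P))$, then $C(S)$ is defined and is a lightest transversal.*

*Proof.* The span of $S$ contains $\delta(\mathcal P)$. By (1), it therefore contains at least $g(\mathcal P)+1\ge r(S)+1$ edges of $H$. Hence $w(C(S))\le w(H)$. •

It remains to construct a short list that contains such a set $S$.

**Case 1: $\lambda\le4k$.** Let $Z$ be a class of $\mathcal P$ with the smallest $d(Z)$. As $|\mathcal P|\ge2$,
$$d(Z)\le\frac{2|\delta(\mathcal P)|}{|\mathcal P|}\le2k+g(\mathcal P)\le3\rho\lambda.$$
The cut $\delta(Z)$ is a transversal, so it contains a circuit of $M^*$. Every circuit has at least $\ell$ elements, and thus $r(\delta(Z))\ge\ell-1$. Together with (1), (2) and $\ell\le3k+1$, this gives
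$$r(\delta(\mathcal P))-r(\delta(Z))\le(\rho-1)\ell\le3\kappa+\rho-1.$$
So there is a set $T\subseteq\delta(\mathcal P)$ with $|T|\le3\kappa+\rho-1$ such that $S=\delta(Z)\cup T$ satisfies Claim 9. We list all sets $\delta(Z)\cup T$ with $d(Z)\le3\rho\lambda$ and $|T|\le3\kappa+\rho-1$. By Theorem 6, this takes time $m^{3\kappa+O(\rho)}$.

**Case 2: $\lambda>4k$.** Every class $Y$ of $\mathcal P$ has $d(Y)>4k$, so
$$\rho\lambda\ge g(\mathcal P)=k+\sum_{Y\in\mathcal P}\Big(\frac{d(Y)}2-k\Big)\ge\frac14\sum_{Y\in\mathcal P}d(Y).$$
The positive integers $j_Y=\lceil d(Y)/\lambda\rceil\le2d(Y)/\lambda$ therefore sum to at most $8\rho$. There are at most $2^{8\rho}$ sequences of positive integers with such a sum. For each sequence, Theorem 6 lists all tuples of node sets that obey the corresponding bounds in time $m^{O(\rho)}$. One of these tuples is $\mathcal P$, and $S=\delta(\mathcal P)$ satisfies Claim 9. □

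### 2.2 A construction with two weights

Let $\Gamma=(U,B)$ be a simple graph with at least one edge. For $F\subseteq B$, let $U(F)$ be the set of end-vertices of the edges in $F$. Fix a rational $\rho>1$ and positive integers $a,L,R$. Edges of weight $1$ will be called **light** and edges of weight $\rho$ **heavy**.

Suppose that a set has at least $x$ edges, exactly $y$ of which are light. Then its $x$ lightest edges have total weight
$$\psi(x,y)=x+(\rho-1)\max\{x-y,0\}=\max\{x,\ \rho x-(\rho-1)y\}.$$
This function is increasing in $x$. Define
$$f(F)=\psi\big(L+a|U(F)|,\ R|F|\big),\qquad \varphi=\min_{\emptyset\ne F\subseteq B}f(F).$$
Note that $f(\emptyset)=\rho L$.

**Lemma 10.** *Let $k\ge\max\{2,R\}$. One can construct an instance of Problem 1 with $c\equiv0$, set of weights $\{1,\rho\}$, $n=O((a+L)|B|)$ and $m=O(kn)$, such that*
$$\min\{\varphi,\ \rho L,\ \rho k/2\}\le\tau\le\varphi.$$
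*The construction takes time linear in its size, up to logarithmic factors.*

*Proof.* We first build a digraph $D$. Start with a node $s$ and a **terminal** $x_b$ for each $b\in B$.

A **rail of multiplicity $j$ serving** the nodes $y_1,\dots,y_h$ consists of new nodes $z_1,\dots,z_h$ and $j$ parallel copies of each of the arcs
$$sz_1,\qquad z_iz_{i+1}\ \ (1\le i<h),\qquad z_iy_i\ \ (1\le i\le h).$$
Put $\mu=\min\{\lfloor k/2\rfloor,L-1\}$ and add the following rails.

1. For each non-isolated $u\in U$, add $a$ rails of multiplicity $1$. Each serves the terminals of the edges incident with $u$.
2. Add $L-1-\mu$ rails of multiplicity $1$. Each serves all terminals.
3. If $\mu>0$, add a **main rail** of multiplicity $\mu$. It serves all nodes created so far except $s$.

The digraph $D$ is acyclic. Every node other than $s$ has out-degree at most $\max\{2,2\mu\}\le k$, and the terminals have out-degree zero.

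Let $G$ be the underlying undirected graph of $D$, together with $k-d^{out}(v)$ **extra edges** $vs$ for each $v\ne s$. At each terminal, $R$ of the $k$ extra edges are light. All other edges of $G$ are heavy. The size bounds are immediate.

For $X\subseteq V-s$, let $E(X)$ be the set of edges of $G$ with at least one end in $X$. The extra edges at $X$ and the arcs with tail in $X$ together number $k|X|$. The other edges of $E(X)$ are the arcs entering $X$. Hence
$$|E(X)|=k|X|+d^{in}(X).\tag{3}$$

**Claim 11.** *A set $H$ is a transversal if and only if $|H\cap E(X)|\ge d^{in}(X)+1$ for some non-empty $X\subseteq V-s$.*

*Proof.* Let $\mathcal P_X$ consist of $V-X$ and the singletons of $X$. Then $\delta(\mathcal P_X)=E(X)$, and (3) gives $g(\mathcal P_X)=d^{in}(X)$. So the condition is sufficient by Theorem 5.

Conversely, let $H$ be a transversal and take $\mathcal P$ from Theorem 5. Let $X$ be the complement of the class containing $s$. Since $D$ is acyclic, each class $Y\subseteq X$ has a node with no arc to another node of $Y$. Thus $Y$ induces at most $k(|Y|-1)$ edges of $G$, and splitting $Y$ into singletons does not increase $g$. It follows that $g(\mathcal P_X)\le g(\mathcal P)$. As $\delta(\mathcal P)\subseteq E(X)$, the set $X$ is as required. •

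For $X\subseteq V-s$, put $F_X=\{b\in B:x_b\in X\}$. The set $E(X)$ contains exactly $R|F_X|$ light edges. By Claim 11 and (3),
$$\tau=\min_{\emptyset\ne X\subseteq V-s}\psi\big(d^{in}(X)+1,\ R|F_X|\big).\tag{4}$$

Suppose first that $F_X=\emptyset$. The main rail provides $\mu$ arc-disjoint paths from $s$ to any other node, so $d^{in}(X)\ge\mu$. The term of $X$ in (4) is then at least $\rho(\mu+1)\ge\min\{\rho L,\rho k/2\}$.

Now suppose that $F_X=F\ne\emptyset$. Each rail that serves a terminal of $X$ contributes at least its multiplicity to $d^{in}(X)$. The rails are arc-disjoint, so
$$d^{in}(X)\ge a|U(F)|+(L-1-\mu)+\mu=L+a|U(F)|-1.$$
Equality holds when $X$ consists of the terminals of $F$ and all new nodes of the rails serving them, because then only the initial arcs of these rails enter $X$. So the smallest term in (4) with $F_X=F$ equals $f(F)$. □

### 2.3 NP-completeness and a dichotomy

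We now choose $a,L,R$ so that $\varphi$ detects a clique.

**Lemma 12.** *Let $q\ge4$ be an integer. Put $\varepsilon=\rho-1$, $p=\binom q2$, and*
$$a=1,\qquad R=\Big\lfloor\frac{2\rho}{\varepsilon(q-1)}\Big\rfloor+1,\qquad\theta=Rp,\qquad L=\theta-q.$$

1. *If $\Gamma$ has a $q$-clique, then $\varphi\le\theta$. Otherwise $\min\{\varphi,\rho L\}>\theta$.*
2. *Suppose that $k\ge2$, $k\varepsilon\ge4q$ and $k\rho\ge2q^2$. Then Lemma 10 applies, and its instance has $\tau\le\theta$ if and only if $\Gamma$ has a $q$-clique.*

*Proof.* We have $L\ge p-q>0$. The edge set $F$ of a $q$-clique has $f(F)=\psi(\theta,\theta)=\theta$.

Suppose that there is no $q$-clique. Let $F\subseteq B$ be arbitrary, possibly empty, and put $j=|U(F)|$. Then
$$f(F)=\max\{\theta-q+j,\ \ \rho(\theta-q+j)-\varepsilon R|F|\}.$$

- If $j>q$, the first term exceeds $\theta$.
- If $j=q$, then $|F|\le p-1$, so the second term is at least $\theta+\varepsilon R$.
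- If $j<q$, then $|F|\le j(q-1)/2=p-(q-j)(q-1)/2$. By the choice of $R$, the second term is at least
$$\theta+(q-j)\Big(\frac{\varepsilon R(q-1)}2-\rho\Big)>\theta.$$

This proves the first statement.

Under the assumptions of the second statement, $1/\varepsilon\le k/(4q)\le k/16$. Therefore
$$R\le1+\frac{2}{q-1}\Big(1+\frac1\varepsilon\Big)\le\frac53+\frac k{24}\le k,
\qquad
\theta\le p+\frac{\rho q}{\varepsilon}<\frac{\rho k}4+\frac{\rho k}4=\frac{\rho k}2.$$
The conclusion now follows from Lemma 10 and the first statement. □

**Theorem 13.** *Problem 1 with $c\equiv0$ and weights in $\{1,\rho\}$ is NP-complete in each of the following cases:*

1. *$k\ge2$ is fixed, and $\rho$ is a polynomially bounded integer given in the input;*
2. *the rational $\rho>1$ is fixed, and $k$ is part of the input.*

*Proof.* Membership in NP is clear. We reduce from Clique with $q\ge4$, using Lemma 12. In the first case take $\rho=q^2$. In the second case take $k=\lceil\max\{4q/(\rho-1),2q^2\}\rceil$. The assumptions of Lemma 12 hold in both cases, and the instance has polynomial size. □

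**Theorem 14.** *Assume ETH. There are constants $\alpha>0$ and $\kappa_0$ with the following property. Fix an integer $k\ge2$ and a rational $\rho>1$ with $\kappa\ge\kappa_0$, and put*
$$\nu=\min\{\kappa,\sqrt{k\rho}\}\ge\sqrt\kappa.$$
*Then Problem 1 with this $k$, with $c\equiv0$ and with set of weights $\{1,\rho\}$ cannot be solved in time $O(m^{\alpha\nu})$.*

*Proof.* We recall the standard lower bound for Clique (cf. [3]) in the form that we need. By [9], there is a $\sigma>0$ such that 3-colourability of $h$-vertex graphs cannot be decided in time $O(2^{2\sigma h})$. Split the vertices into $q$ nearly equal groups. Form a graph whose vertices are the proper 3-colourings of the groups, and join compatible colourings of different groups. This graph has at most $q\,3^{\lceil h/q\rceil}$ vertices, and it has a $q$-clique exactly when the original graph is 3-colourable. Hence, for every fixed $q>2/\sigma$, the existence of a $q$-clique in an $N$-vertex graph cannot be decided in time $O(N^{\sigma q})$.

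Put $q=\lfloor\nu/4\rfloor$ and $\alpha=\sigma/16$. If $\kappa_0$ is large enough, then $q\ge4$, $q>2/\sigma$ and $\nu\le8q$. Also $\kappa\ge4q$ and $k\rho\ge2q^2$, so Lemma 12 applies. Since $k$ and $\rho$ are fixed, it turns an $N$-vertex graph into an instance with $m=O(N^2)$. An algorithm with running time $O(m^{\alpha\nu})$ would thus decide $q$-Clique in time $O(N^{\sigma q})$. □

If $\rho-1\le1/\sqrt k$, then $\nu=\kappa$. In this range, for large $\kappa$, the exponent in Theorem 8 is optimal up to a constant factor under ETH. Since $\nu\ge\sqrt\kappa$ whenever $\kappa\ge1$, Theorems 8 and 14 give the following dichotomy.

**Corollary 15.** *Assume ETH. Let $\mathcal S$ be any set of pairs $(k,\rho)$, where $k\ge2$ is an integer and $\rho\ge1$ is rational. Problem 1, restricted to instances with $(k,\rho)\in\mathcal S$, is solvable in polynomial time if and only if $k(\rho-1)$ is bounded on $\mathcal S$.*

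### 2.4 Approximation

A minimum cardinality transversal has weight at most $\rho\tau$. To show that this factor cannot be improved, we use the following result.

**Theorem 16** (Manurangsi [13]). *Assume ETH. There is a constant $C>0$ such that, with $\beta=N^{-1/(\log\log N)^C}$, no polynomial-time algorithm can distinguish the following cases for a given $N$-vertex graph $\Gamma$ and integer $q\le N$:*

- *(yes) $\Gamma$ has a $q$-clique;*
- *(no) any $q$ vertices of $\Gamma$ induce at most $\beta\binom q2$ edges.*

**Theorem 17.** *Assume ETH, and consider Problem 1 with $c\equiv0$.*

1. *Fix a rational $\rho>1$ and any $\eta>0$. If $k$ is part of the input, there is no polynomial-time $(\rho-\eta)$-approximation for weights in $\{1,\rho\}$.*
2. *There is a constant $C'$ such that, for every fixed $k\ge2$ and unrestricted weights, there is no polynomial-time $n^{1/(\log\log n)^{C'}}$-approximation.*

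*Proof.* Take an instance of Theorem 16. We may assume that $q\ge4$, that $\Gamma$ has an edge, and that $N$ is large. Put $p=\binom q2\ge q^2/4$. In the no case, every $F\subseteq B$ satisfies
$$|F|\le\tfrac12\,\beta\max\{|U(F)|,q\}^2.\tag{5}$$
For $|U(F)|\le q$, this follows by enlarging $U(F)$ to $q$ vertices. Otherwise it follows by averaging over the $q$-element subsets of $U(F)$.

For the first statement, fix an integer $h$ with $\rho h/(h+1)>\rho-\eta$, and set
$$a=p,\qquad L=hqp,\qquad R=(h+1)q,\qquad k=2L.$$
Then $R\le k$, and Lemma 10 gives $\min\{\varphi,\rho L\}\le\tau\le\varphi$.

In the yes case, the edge set $F$ of the clique has $L+a|U(F)|=R|F|=(h+1)qp$. Hence $\varphi\le(1+1/h)L$.

In the no case, let $F\subseteq B$. If $|U(F)|\ge\rho hq$, then $f(F)\ge a|U(F)|\ge\rho L$. Otherwise (5) gives $R|F|\le2\beta\rho^2h(h+1)L$, and so
$$f(F)\ge\rho L-(\rho-1)R|F|\ge(\rho-O(\beta))L.$$
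As $\beta\to0$, the ratio between the two cases exceeds $\rho-\eta$ for large $N$.

For the second statement, apply Lemma 10 with
$$L=R=1,\qquad a=\lfloor q/4\rfloor\ge q/8,\qquad\rho=N^3.$$
Then $\min\{\varphi,\rho\}\le\tau\le\varphi$. In the yes case, $1+aq\le p$ gives $\tau\le1+aq$.

In the no case, let $F\ne\emptyset$ and put $j=|U(F)|$. If $|F|\le aj$, then $f(F)\ge\rho\ge(1+aq)/\beta$. If $|F|>aj$, then $j^2/2>aj$, so $j>2a\ge q/4$. Now (5) yields $aj<8\beta j^2$, whence $j>q/(64\beta)$ and
$$f(F)\ge aj>\frac{1+aq}{128\beta}.$$
The optima in the two cases thus differ by a factor of at least $1/(128\beta)$. Since $n=O(N^3)$, this exceeds $n^{1/(\log\log n)^{C+1}}$ once $n$ is large. Instances with bounded $n$ can be solved directly. □

One question remains open here. For fixed $k\ge2$ and large $\rho$, our bounds on the best exponent are of order $\sqrt\rho$ (under ETH) and $\rho$, and we do not close this gap.

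## 3 Blocking $k$-arborescences and $k$-braids

Throughout this section $c\equiv0$. Consider an instance of Problem 4 on a digraph $D=(V,A)$ that contains a $k$-braid. For $t\in Z\subseteq V-s$, let the **price** of $Z$ be the total weight of the $d^{in}(Z)-k+1$ lightest arcs entering $Z$. By Menger's theorem, $\tau$ is the minimum price.

An arc is **inner** if it is incident with neither $s$ nor $t$. The next lemma lets us treat the three problems together. Its construction for arborescences follows [1].

**Lemma 18.** *Suppose that no arc enters $s$ or leaves $t$, and that the inner arcs can be grouped into parallel pairs, all of maximum weight. Then instances of Problems 2 and 3 with the same optimum and the same set of weights can be constructed in polynomial time.*

*Proof.* For Problem 2, add $|A|+k$ arcs of maximum weight from $t$ to each node of $V-\{s,t\}$. By Edmonds' arborescence theorem, a transversal must leave fewer than $k$ arcs entering some non-empty $Z\subseteq V-s$. If $t\in Z$, the least weight needed for this is the price of $Z$. If $t\notin Z$, more than $|A|$ arcs of maximum weight must be deleted, which weighs more than $w(A)\ge\tau$.

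For Problem 3, replace each pair of inner arcs from $u$ to $v$ by three edges $uv$, $sv$, $ut$ of maximum weight, and increase $k$ by one for each pair. Forget the directions of the other arcs. Let $t\in Z\subseteq V-s$. The cut $\delta(Z)$ contains all three edges if the pair enters $Z$, and exactly one of them otherwise. So the cut has the same weights as the arcs entering $Z$, plus one maximum weight for each pair. The number of edges to be deleted is unchanged and is at most $d^{in}(Z)$. Hence the least weight needed is again the price of $Z$. □

Both constructions below use the node set $\{s,t\}\cup U\cup B$, where $\Gamma=(U,B)$ is a simple graph. For $t\in Z\subseteq V-s$, we write $K=Z\cap U$ and $F=Z\cap B$. We denote by $v(Z)$ the number of pairs $(u,b)$ such that $b\in F$, $u$ is an end-vertex of $b$, and $u\notin K$.

**Theorem 19.** *Fix a rational $\rho>1$. Problems 2, 3 and 4 with $c\equiv0$, weights in $\{1,\rho\}$ and $k$ in the input are NP-complete. They have polynomial-time $\rho$-approximations. Under ETH, they have no polynomial-time $(\rho-\eta)$-approximation for any $\eta>0$.*

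*Proof.* For $c\equiv0$, minimum cardinality transversals are found by minimum cut computations. This gives the $\rho$-approximation. Membership in NP is clear.

Given $\Gamma$ and $a,L,R$ as in Section 2.2, put $k=R|B|$ and take the following arcs:

- $L-1$ heavy arcs $st$;
- $a$ heavy arcs $su$ for each $u\in U$;
- $R$ light arcs $sb$ and $R$ heavy arcs $bt$ for each $b\in B$;
- $2a$ heavy arcs $ub$ whenever $u$ is an end-vertex of $b$.

Exactly $R|F|$ light arcs enter $Z$, and
$$d^{in}(Z)-k+1=L+a|K|+2a\,v(Z)\ge L+a|U(F)|.$$
Equality holds for $K=U(F)$. Therefore
$$\tau=\min_{F\subseteq B}f(F)=\min\{\varphi,\rho L\}.$$
By Lemma 18, we obtain the same optimum for Problems 2 and 3.

NP-hardness now follows from the first statement of Lemma 12. The approximation bound follows from the estimates of $f$ in the first part of the proof of Theorem 17. □

Finally, we show that Theorem 8 has no counterpart for these three problems unless P = NP.

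**Theorem 20.** *Problems 2, 3 and 4 are NP-complete even if $c\equiv0$, there are only three distinct weights, and $\kappa\le1$.*

*Proof.* We reduce from Clique. Let $q\ge2$ and $p=\binom q2\le|B|$. Put $Q=|B|$ and $J=Qq+1$, and let $0<\xi<1/J$ be a rational to be chosen later. Take the following arcs:

- $Q$ arcs $su$ of weight $1+\xi$ and $Q$ arcs $ut$ of weight $1$, for each $u\in U$;
- one arc $sb$ of weight $1$ and one arc $bt$ of weight $1+J\xi$, for each $b\in B$;
- two arcs $ub$ of weight $1+J\xi$ whenever $u$ is an end-vertex of $b$.

Set $k=|B|-p+1$ and $\ell=Q|U|+p$. Then $d^{in}(Z)-k+1=\ell+2v(Z)$. We claim that
$$\tau\le\ell+Qq\xi\quad\Longleftrightarrow\quad\Gamma\text{ has a $q$-clique}.$$

If $v(Z)>0$, the price of $Z$ is at least $\ell+2$, which exceeds the threshold. So assume that $v(Z)=0$, that is, $U(F)\subseteq K$. Among the arcs entering $Z$, there are $Q(|U|-|K|)+|F|$ of weight $1$ and $Q|K|$ of weight $1+\xi$.

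If $|F|<p$, these two types together give fewer than $\ell$ arcs. The price is then at least $\ell+J\xi$, which again exceeds the threshold.

If $|F|\ge p$, the price equals
$$\ell+\xi\max\{Q|K|+p-|F|,\,0\}.$$
Since $p\le|F|\le Q$, this is at most $\ell+Qq\xi$ exactly when $|K|\le q$. A set of at most $q$ vertices induces at least $p$ edges exactly when it is a $q$-clique. This proves the claim.

Lemma 18 transfers the reduction to Problems 2 and 3. In all three instances the value of $k$ is polynomially bounded and does not depend on $\xi$. Let $k^*$ be the largest of these values and choose $\xi=1/(2k^*J)$. Then $\kappa\le k^*J\xi\le1$ in each instance. □
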